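# On Maximal Signomial-Free Sets with Variable Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intersection cuts for Signomial Programming (SP) are derived from convex sets whose interior avoids the signomial set $u^\beta\le v^\gamma$. Xu, D'Ambrosio, Haddad Vanier and Liberti constructed such sets by linearizing $v^\gamma$, and proved them maximal in the non-negative orthant. The variables of an SP are bounded, however, and these sets need not be maximal within the bounds. We extend the theorem from the orthant to every full-dimensional non-negative box on which $u^\beta-v^\gamma$ changes sign. For all positive exponents and every positive linearization point within the bounds, we construct an explicit free set that contains the earlier one inside the box. It is maximal in the whole space, and its restriction to the box is maximal in the box. For compact positive boxes in dimension $N$, membership in its interior is decided in $O(N\log N)$ operations for points of the box, and is coNP-hard for arbitrary points. When only $v$ is bounded, we give a second maximal set whose cuts always dominate the earlier ones. The gain in step length can be unbounded.

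**Keywords:** MINLP, signomial programming, intersection cuts, maximal $\mathcal S$-free sets, variable bounds

## 1. Introduction

A signomial term is a function $x^\alpha=\prod_j x_j^{\alpha_j}$ of positive variables with real exponents. An SP has the form

$$\min\Big\{c\cdot x:\ \sum_{k\in\mathcal K_i}a_{ik}x^{\alpha^k}\le 0\ \text{ for all } i,\quad x\in[\underline x,\overline x]\subseteq\mathbb R^n_{++}\Big\}.\tag{1}$$

Global solvers introduce a variable $y=x^\alpha$ for each term. After moving the negative exponents across and taking a power, each of $y\le x^\alpha$ and $y\ge x^\alpha$ reads $f(u)\le g(v)$, where

$$f(u):=u^\beta,\quad g(v):=v^\gamma,\quad \beta\in\mathbb R^h_{++},\quad\gamma\in\mathbb R^l_{++},\quad\max(\|\beta\|_1,\|\gamma\|_1)=1.$$

Both functions are concave. We assume $h,l\ge1$ and put $N:=h+l$.

The variables lie in a box $\mathcal B=\mathcal U\times\mathcal V$, with $\mathcal U=[\underline u,\overline u]$ and $\mathcal V=[\underline v,\overline v]$. Lower bounds are non-negative and strictly below the upper bounds, which may be infinite. A superscript $+$, as in $\mathcal B^+$, selects the points with positive coordinates. We study the *bounded signomial set*

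$$\mathcal S:=\{(u,v)\in\mathcal B: f(u)\le g(v)\}$$

under the assumption

$$f-g\ \text{ takes both signs on }\mathcal B.\tag{A}$$

If (A) fails, the constraint is redundant or has no solution in $\operatorname{int}\mathcal B$.

Fix $\check v\in\mathcal V^+$. Let $G:=g(\check v)$, $L(v):=G+\nabla g(\check v)\cdot(v-\check v)$ and

$$\mathcal C_0:=\{(u,v)\in\mathbb R^h_+\times\mathbb R^l: f(u)\ge L(v)\}.$$

Xu et al. ([1, Proposition 2] and [2]) show that $\mathcal C_0\cap\mathbb R^N_+$ is a maximal free set in $\mathcal B=\mathbb R^N_+$. (The display in [1] omits the constant $G$, which we restore.) Theorem 3 below treats every box satisfying (A), and has their result as a special case.

Bounds have been used before to enlarge free sets. Serrano [3], refining an idea of Tuy, keeps only the tangents of a concave underestimator at points of the box. This adds no point of the box and carries no maximality guarantee. Qiu and Davarnia [4] construct free sets for decision-diagram relaxations of bounded problems, and enlarge them to maximal ones among boxes or $\ell_p$-balls. For one quadratic inequality, maximal free sets were constructed by Muñoz and Serrano [5] and characterized by Muñoz, Paat and Serrano [6, 7]. We know of no earlier construction of maximal free sets for general signomial terms on a box.

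We borrow from [5, 6] the idea of certifying maximality by points of $\mathcal S$ that expose the defining inequalities. Lemma 5 plays the role of non-expansiveness in [6]. For a bilinear term, taking all tangent planes along a compatible set is Fitzpatrick's construction [8]. The projections below are the usual water-filling solutions [9]. What is new is the set of contact points and its analysis.

## 2. Intersection Cuts

**Definition 1.** *A closed convex set is $\mathcal S$-free if its interior is disjoint from $\mathcal S$. An $\mathcal S$-free subset of $\mathcal G\subseteq\mathbb R^N$ is maximal in $\mathcal G$ if no $\mathcal S$-free subset of $\mathcal G$ strictly contains it.*

Suppose that an LP basis gives a cone $\{\tilde z+\sum_j\lambda_jr^j:\lambda\ge0\}$, and that $\tilde z$ is interior to an $\mathcal S$-free set. The *step length* $\eta_j$ is the supremum of the $\eta$ for which $\tilde z+\eta r^j$ is in that set. The intersection cut $\sum_j\lambda_j/\eta_j\ge1$ is valid for the points of $\mathcal S$ in the cone [10]. Longer steps give stronger cuts.

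Write $\Pi$ for the coordinatewise projection onto a box, and $\beta(I):=\sum_{i\in I}\beta_i$, $\gamma(J):=\sum_{j\in J}\gamma_j$. For $t>0$ let

$$q(t):=\Pi_{\mathcal V}(t\check v),\qquad J(t):=\{j:\underline v_j\le t\check v_j\le\overline v_j\},\qquad m(t):=\gamma(J(t)).$$

For $p\in\mathcal U^+$ let

$$I_t(p):=\begin{cases}\{i:p_i>\underline u_i\}&\text{if }t>1,\\ \emptyset&\text{if }t=1,\\ \{i:p_i<\overline u_i\}&\text{if }t<1.\end{cases}$$

**Definition 2.** *The contact set is*

$$\mathcal T:=\{(p,q(t)):\ t>0,\ p\in\mathcal U^+,\ f(p)=g(q(t)),\ \beta(I_t(p))<m(t)\}.$$

*We call $t$ the parameter of such a point, and $f(p)$ its level. For $z=(p,q)\in\mathcal T$ put*

$$\tau_z(u,v):=\sum_i\beta_i\Big(\frac{u_i}{p_i}-1\Big)-\sum_j\gamma_j\Big(\frac{v_j}{q_j}-1\Big),$$

*and define*

$$\mathcal C:=\{w\in\mathbb R^N:\tau_z(w)\ge0\ \text{ for all }z\in\mathcal T\}.\tag{2}$$

The function $\tau_z$ is the linearization of $\log f-\log g$ at $z$.

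**Theorem 3.** *Let $\mathcal B$ satisfy (A), and let $\check v\in\mathcal V^+$.*

*(a) The set $\mathcal C$ is $\mathcal S$-free, and $\mathcal C\cap\mathcal B$ is full-dimensional and contains $\mathcal C_0\cap\mathcal B$.*

*(b) Every $\mathcal S$-free set containing $\mathcal C\cap\mathcal B$ is contained in $\mathcal C$. Hence $\mathcal C\cap\mathcal B$ is maximal in $\mathcal B$, and $\mathcal C$ is its unique extension that is maximal in $\mathbb R^N$. The same holds with $\mathcal S$ replaced by $\{(u,v)\in\mathcal B:f(u)=g(v)\}$.*

*(c) If $\mathcal B$ is a compact subset of $\mathbb R^N_{++}$, $\tilde z=(\tilde u,\tilde v)\in\mathcal B\setminus\mathcal S$ and $\check v=\tilde v$, then $\tilde z\in\operatorname{int}\mathcal C$.*

To recover the result of [1], take $\mathcal B=\mathbb R^N_+$. If $\|\beta\|_1\ge\|\gamma\|_1$, only $t=1$ occurs in $\mathcal T$, and otherwise every $t$ occurs. In both cases $\tau_z\ge0$ reads $f(p)+\nabla f(p)\cdot(u-p)\ge L(v)$. For $u\ge0$, the infimum of the left side over $\mathcal T$ is $f(u)$. Thus $\mathcal C\cap\mathcal B=\mathcal C_0\cap\mathcal B$.

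### 2.1. Properties of the contact set

Since $\check v\in\mathcal V$, the function $m$ is non-decreasing on $(0,1]$ and non-increasing on $[1,\infty)$. It is upper semicontinuous and takes finitely many values. Moreover,

$$\log\frac{g(q(t'))}{g(q(t))}=\int_t^{t'}\frac{m(x)}{x}\,dx.\tag{3}$$

On the interval $\{m>0\}$ we have $m\ge\min_j\gamma_j$. So the parameter of a contact point is a continuous increasing function of its level, and it stays in a compact subset of $(0,\infty)$ when the level does.

The set $\mathcal T$ is closed in $\mathbb R^N_{++}$. Indeed, the weight condition is automatic at $t=1$, and near a point with $t\ne1$ the set $I_t(p)$ can only grow while $m$ can only decrease. We will use the following consequence.

**(F)** *For compact $W\subseteq\mathbb R^N_{++}$ and compact $\Lambda\subseteq(0,\infty)$, the points $z\in\mathcal T$ with level in $\Lambda$ and $\min_W\tau_z\le0$ form a compact set.*

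To see this, note that $q$ stays in a compact subset of $\mathbb R^l_{++}$. The condition on $\tau_z$ then bounds every $p_i$ away from zero, and the level bounds every $p_i$ from above.

For $\mu>0$ let $\psi_\mu(D):=\mu(e^{D/\mu}-1)$. It is strictly increasing in $D$, and strictly decreasing in $\mu$ when $D\neq0$. The next lemma is an elementary majorization inequality.

**Lemma 4.** *Let $a_k>0$, $d_k\in\mathbb R$, $D:=\sum_k a_kd_k$ and $\Phi:=\sum_k a_k(e^{d_k}-1)$.*

*(i) If the indices with $d_kD>0$ have total weight $\sum a_k\le\mu$, then $\Phi\ge\psi_\mu(D)$.*

*(ii) If every $d_k$ lies between $0$ and $D/\mu$, then $\Phi\le\psi_\mu(D)$.*

*Proof.* The case $D=0$ is immediate, so let $\lambda:=D/\mu\ne0$ and $c:=e^\lambda-1-\lambda e^\lambda<0$.

For (i), convexity gives $e^{d_k}-1\ge e^\lambda d_k+c$ for all $k$. If $d_kD\le0$, we have the better bound $e^{d_k}-1\ge d_k\ge e^\lambda d_k$. Summing gives $\Phi\ge e^\lambda D+c\mu=\psi_\mu(D)$.

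For (ii), sum the chord inequalities $e^{d_k}-1\le d_k(e^\lambda-1)/\lambda$. ∎

Logarithms and quotients of vectors are taken coordinatewise.

**Lemma 5.** *If $z,z'\in\mathcal T$ are distinct, then $\tau_z(z')>0$. In particular $\mathcal T\subseteq\mathcal C$.*

*Proof.* Put $d:=\log(p'/p)$, $d':=\log(q'/q)$ and $D:=\beta\cdot d=\gamma\cdot d'$. If the parameters agree, then $d'=0$ and $d\ne0$, so $\tau_z(z')>D=0$.

Otherwise call the parameters $t^-<t^+$, with corresponding first components $p^-,p^+$. Let $\mu:=\min(m(t^-),m(t^+))$. As $m\ge\mu$ on $[t^-,t^+]$, (3) gives $|D|\ge\mu\log(t^+/t^-)>0$. Hence every $d'_j$ lies between $0$ and $D/\mu$.

The indices with $d_iD>0$ are those with $p_i^+>p_i^-$. Let $\mu_0>0$ be their weight. Either $t^+>1$ and $\mu=m(t^+)$, or $t^-<1$ and $\mu=m(t^-)$. These indices lie in $I_{t^+}(p^+)$ in the first case and in $I_{t^-}(p^-)$ in the second, so $\mu_0<\mu$. Lemma 4 gives $\tau_z(z')\ge\psi_{\mu_0}(D)-\psi_\mu(D)>0$. ∎

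**Lemma 6.** *Let $(p,q)\in\mathcal T$ have parameter $t$. For $u\in\mathcal U$ and $v\in\mathcal V$,*

$$\sum_i\beta_i\Big(\frac{u_i}{p_i}-1\Big)\ge\frac{f(u)-L(q)}{tG},\qquad \sum_j\gamma_j\Big(\frac{v_j}{q_j}-1\Big)\le\frac{L(v)-L(q)}{tG}.\tag{4}$$

*Proof.* Since $q=\Pi_{\mathcal V}(t\check v)$, we have $(v_j-q_j)\big(1/q_j-1/(t\check v_j)\big)\le0$ for each $j$. Summing with weights $\gamma_j$ gives the second inequality.

For the first, we may assume $u>0$ by continuity. Let $\Phi$ be its left side and $D:=\log(f(u)/f(p))$. Recall that $L\ge g$ on $\mathbb R^l_+$.

Suppose $(t-1)D\ge0$. By (3), $g(q)$ lies between $G$ and $tG$. Lemma 4(i) with $\mu=1$ gives

$$\Phi\ge\frac{f(u)-g(q)}{g(q)}\ge\frac{f(u)-g(q)}{tG}\ge\frac{f(u)-L(q)}{tG}.$$

Suppose $(t-1)D<0$. Every index with $D\log(u_i/p_i)>0$ is then in $I_t(p)$, so $\Phi\ge\psi_{m(t)}(D)$. Obtain $q^*$ from $q$ by multiplying the coordinates in $J(t)$ by $e^{D/m(t)}$. Then

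$$f(u)=g(q^*)\le L(q^*)=L(q)+tG\,\psi_{m(t)}(D),$$

which proves the claim. ∎

### 2.2. Reduction to a path

Let $\Theta:=\{t>0:m(t)>0,\ g(q(t))\in f(\mathcal U^+)\}$. This interval is closed in $(0,\infty)$. It is non-empty by (A), because $g(q(t))$ takes every value of $g(\mathcal V^+)$ on $\{m>0\}$.

For $u\in\mathcal U^+$ and $t\in\Theta$, let $p_u(t)$ be the unique point of the form $\Pi_{\mathcal U}(su)$, $s>0$, at which $f$ equals $g(q(t))$. It is continuous and coordinatewise non-decreasing in $t$. Put

$$z_u(t):=(p_u(t),q(t)),\qquad\Theta_u:=\{t\in\Theta:z_u(t)\in\mathcal T\}.$$

Let $t_0$ be the point of $\Theta$ nearest to $1$. If $t_0>1$ then $p_u(t_0)=\underline u$, and if $t_0<1$ then $p_u(t_0)=\overline u$. So $I_{t_0}(p_u(t_0))$ is always empty, and $t_0\in\Theta_u$. As $t$ moves away from $1$, the set $I_t(p_u(t))$ grows and $m(t)$ does not increase. Hence $\Theta_u$ is an interval containing $t_0$, and it is closed in $(0,\infty)$. In particular $\mathcal T\neq\emptyset$.

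**Lemma 7.** *If $(u,v)\in\mathcal B^+$ and $f(u)<g(v)$, then $(u,v)\notin\mathcal C$.*

*Proof.* Choose $t^*\in\Theta_u$ whose level is closest to $f(u)$ on the logarithmic scale, and let $z=(p,q):=z_u(t^*)$. Put $d:=\log(u/p)$, $d':=\log(v/q)$, $D:=\beta\cdot d$ and $D':=\gamma\cdot d'$. Then $D<D'$, and the non-zero $d_i$ all have the sign of $D$. We show that $\tau_z(u,v)<0$.

*Case $D\le0\le D'$.* The first sum in $\tau_z$ is non-positive, and negative if $D<0$. The second sum is at least $D'$. The claim follows.

*Case $0<D<D'$.* Both $f(u)$ and $g(v)$ exceed the level of $z$. So every $t$ slightly above $t^*$ lies in $\Theta$, and by the choice of $t^*$ it is not in $\Theta_u$. This forces $t^*\ge1$, since $\Theta_u$ is an interval containing $t_0$. For such $t$,

$$\mu:=\gamma(\{j:q_j<\overline v_j\})=m(t)\le\beta\big(I_t(p_u(t))\big).$$

Let $\lambda:=\max_id_i$, so that $p=\Pi_{\mathcal U}(e^{-\lambda}u)$. An index with $d_i<\lambda$ has $e^{-\lambda}u_i<\underline u_i$, and so stays at its lower bound for $t$ near $t^*$. Hence $d_i=\lambda$ on $I_t(p_u(t))$, and $D\ge\lambda\mu$. Thus every $d_i$ lies between $0$ and $D/\mu$. Also, $d'_j>0$ implies $q_j<\overline v_j$. Lemma 4 gives

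$$\tau_z(u,v)\le\psi_\mu(D)-\psi_\mu(D')<0.\tag{5}$$

*Case $D<D'<0$.* Now every $t$ slightly below $t^*$ lies in $\Theta\setminus\Theta_u$, so $t^*\le1$. Take $\mu:=\gamma(\{j:q_j>\underline v_j\})=m(t)$ and $\lambda:=\min_id_i$. An index with $d_i>\lambda$ stays at its upper bound, so $D\le\lambda\mu$ as before. Also, $d'_j<0$ implies $q_j>\underline v_j$. Hence (5) holds again. ∎

**Lemma 8.** *Let $w=(u,v)\in\mathcal B^+$, and suppose $\tau_{z'}(w)\le0$ for some $z'\in\mathcal T$. Then $\tau_{z_u(t)}(w)\le0$ for some $t\in\Theta_u$ whose level lies between $G$ and $f(u)$.*

*Proof.* Consider the $z\in\mathcal T$ with $\tau_z(w)\le0$ whose parameter lies between $1$ and that of $z'$. By (F) they form a compact set. Among them, take those whose parameter $t$ is nearest to $1$. Among these, take $z=(p,q)$ minimizing $\tau_z(w)$.

If $t=1$, we may replace $p$ by $p_u(1)$. Indeed, this point satisfies the KKT conditions for minimizing $\sum_i\beta_iu_i/p_i$ over $\{p\in\mathcal U^+:f(p)=G\}$, which is a convex problem in $\log p$.

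Let $t\ne1$, and put $I:=I_t(p)$ and $m:=m(t)$. If $I=\emptyset$, then $p=\underline u$ with $t>1$, or $p=\overline u$ with $t<1$, and $z=z_u(t)$ is as required. So assume $I\ne\emptyset$, and set

$$\varepsilon:=\operatorname{sign}(t-1),\qquad\rho_k:=\varepsilon\Big(\frac{u_k}{p_k}-1\Big),\qquad\kappa_j:=\varepsilon\Big(\frac{v_j}{q_j}-1\Big).$$

Then $\rho_k\ge0$ for $k\notin I$, and $\kappa_j\le0$ for $j\notin J(t)$. Choose $i\in I$ with the least $\rho_i$.

Multiply $p_i$ by $e^{-\varepsilon\delta/\beta_i}$ and $t$ by $e^{-\varepsilon\delta/m}$. For small $\delta>0$ this gives a point of $\mathcal T$ whose parameter is nearer to $1$, so its $\tau$-value at $w$ is positive. Therefore $\tau_z(w)=0$, and the derivative at $\delta=0$ is non-negative:

$$\rho_i-\frac1m\sum_{j\in J(t)}\gamma_j\kappa_j\ge0.$$

It follows that

$$\beta(I)\rho_i\le\sum_k\beta_k\rho_k=\sum_j\gamma_j\kappa_j\le m\rho_i.\tag{6}$$

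Since $\beta(I)<m$, we get $\rho_i\ge0$. Thus all $\rho_k$ are non-negative, and the level of $z$ lies between $G$ and $f(u)$.

Suppose $\rho_k>\rho_i$ for some $k$. Then (6) gives $\beta(I\cup\{k\})\rho_i<m\rho_i$, so $\beta(I\cup\{k\})<m$. Multiply $p_k$ by $e^{\varepsilon\delta/\beta_k}$, which moves it towards $u_k$, and multiply $p_i$ by $e^{-\varepsilon\delta/\beta_i}$. For small $\delta>0$ the point stays in $\mathcal T$ with the same parameter. The derivative of its $\tau$-value is $\rho_i-\rho_k<0$, contrary to the choice of $z$.

Hence $\rho_k\le\rho_i$ for all $k$, with equality on $I$. This says that $p=\Pi_{\mathcal U}(su)$ for $s=p_i/u_i$, so $z=z_u(t)$. ∎

**Lemma 9.** *Let $z\in\mathcal T$ and $w\in\mathcal B$ with $\tau_z(w)>0$. Then $z+\delta(w-z)\in\mathcal C$ for all small $\delta>0$.*

*Proof.* Otherwise there are $\delta_k\downarrow0$ with $w_k:=z+\delta_k(w-z)\in\mathcal B^+\setminus\mathcal C$. Lemma 8 gives $z_k\in\mathcal T$ with $\tau_{z_k}(w_k)\le0$ and with levels in a compact subset of $(0,\infty)$.

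By (F), a subsequence converges to some $z^*\in\mathcal T$, and $\tau_{z^*}(z)\le0$. Lemma 5 forces $z^*=z$. For large $k$ in this subsequence,

$$\tau_{z_k}(w_k)=(1-\delta_k)\tau_{z_k}(z)+\delta_k\tau_{z_k}(w)>0,$$

a contradiction. ∎

### 2.3. Proof of Theorem 3

By (A), no point of $\mathcal B$ with $f=g$ is one of the corners $(\underline u,\overline v)$ and $(\overline u,\underline v)$. In particular, each $\tau_z$ with $z\in\mathcal T$ takes both signs on $\mathcal B$.

(a) Every $(u,v)\in\mathcal S$ is a limit of points of $\mathcal B^+$ with $f<g$. If $f(u)>0$, slightly decrease a coordinate of $u$ or increase one of $v$ when necessary. If $f(u)=0$, first move $v$ into $\mathcal V^+$, and then raise the zero coordinates of $u$ by a sufficiently small amount. By Lemma 7 these points are outside $\mathcal C$, so $\operatorname{int}\mathcal C\cap\mathcal S=\emptyset$.

Lemma 6 gives

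$$tG\,\tau_z(u,v)\ge f(u)-L(v)\qquad\text{for }(u,v)\in\mathcal B,\ z\in\mathcal T,\tag{7}$$

where $t$ is the parameter of $z$. Hence $\mathcal C_0\cap\mathcal B\subseteq\mathcal C$.

Fix $z\in\mathcal T$. By Lemmas 5 and 9, the affine hull of $\mathcal C\cap\mathcal B$ contains the full-dimensional set $\{w\in\mathcal B:\tau_z(w)>0\}$.

(b) Let $\mathcal K\supseteq\mathcal C\cap\mathcal B$ be closed and convex, and suppose that $\tau_z(w)<0$ for some $w\in\mathcal K$ and $z\in\mathcal T$. It suffices to find a point of $\operatorname{int}\mathcal K\cap\mathcal B$ with $f=g$, as this proves both versions of (b).

Choose $w^0\in\operatorname{int}\mathcal B$ with $\tau_z(w^0)=0$, and $\xi\in(0,1)$ with $(1-\xi)w^0+\xi w\in\operatorname{int}\mathcal B$. Perturb $w^0$ to a point $w^1\in\operatorname{int}\mathcal B$ such that

$$\tau_z(w^1)>0,\qquad w^2:=(1-\xi)w^1+\xi w\in\operatorname{int}\mathcal B,\qquad\tau_z(w^2)<0.$$

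For small $\delta>0$, the point $z+\delta(w^1-z)$ is in $\mathcal K$ by Lemma 9, and $z+\delta(w-z)$ is in $\mathcal K$ by convexity. Therefore $z+\delta(w^2-z)\in\mathcal K\cap\operatorname{int}\mathcal B$. Since $\tau_z(w^2)<0$, this point has $f<g$ for small $\delta$.

As $\mathcal K$ is full-dimensional, it is the closure of its interior. So the convex set $\operatorname{int}\mathcal K\cap\operatorname{int}\mathcal B$ contains a point with $f<g$. It also contains $\operatorname{int}(\mathcal C\cap\mathcal B)$, where $f>g$ by (a). Hence it contains a point with $f=g$.

(c) Here $\mathcal T$ is compact and $f(\tilde u)>g(\tilde v)=L(\tilde v)$. By (7), $\tau_z(\tilde z)>0$ for all $z\in\mathcal T$. By compactness, these inequalities hold on a common neighborhood of $\tilde z$. ∎

## 3. Step Lengths

The set $\mathcal T$ can involve exponentially many faces of $\mathcal U$. For points of the box, Lemma 8 avoids enumerating them. We count arithmetic operations, comparisons, exponentials and logarithms.

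**Proposition 10.** *Let $\mathcal B\subseteq\mathbb R^N_{++}$ be compact and satisfy (A). For $w\in\mathcal B$, one can decide whether $w\in\operatorname{int}\mathcal C$ in $O(N\log N)$ operations.*

*Proof.* As $\mathcal T$ is compact, $w=(u,v)$ is interior exactly when $\tau_z(w)>0$ for all $z\in\mathcal T$. By Lemma 8, it suffices to test $z=z_u(t)$ for $t\in\Theta_u$.

Parametrize this path by the logarithm $\theta$ of its level. Split it at $t=1$ and at the at most $2N$ points where a coordinate meets a bound. On each open piece, membership in $\mathcal T$ is constant, and

$$\tau_{z_u(t)}(w)=c_0+c_1e^{-\theta/\mu_1}-c_2e^{-\theta/\mu_2},$$

where $\mu_1$ and $\mu_2$ are the weights of the moving coordinates of $p$ and $q$. This function is constant or has at most one stationary point, which is given in closed form.

Sort the breakpoints and sweep through them, updating the coefficients in $O(1)$ operations per coordinate that changes status. Test the breakpoints and stationary points that belong to $\mathcal T$. ∎

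Step lengths that end in the box can therefore be found by bisection. The restriction $w\in\mathcal B$ is needed.

**Proposition 11.** *Deciding whether a rational point of $\mathbb R^N$ lies in $\operatorname{int}\mathcal C$ is coNP-hard, even for rational data, $l=1$ and compact $\mathcal B\subseteq\mathbb R^N_{++}$ satisfying (A).*

*Proof.* Take a SUBSET SUM instance with positive integers $a_1,\dots,a_h$ of sum $A$ and a target $k$. We may assume $1\le k<A-1$. Put

$$\beta:=a/A,\qquad\gamma:=(k+1)/A,\qquad\mathcal B:=[1,4k]^{h+1},\qquad\check v:=1.$$

Then $\mathcal T$ consists of the $(p,q)\in\mathcal B$ with $f(p)=g(q)$ for which $I=\{i:p_i>1\}$ satisfies $a(I)\le k$.

Let $w:=(x,\dots,x,0)$ with $x:=(A-k-1)/(A-k+\tfrac12)$. For a given $I$, the value $\tau_z(w)$ is least when $p_i=4k$ on $I$. This choice is admissible, since $q=(4k)^{a(I)/(k+1)}\in[1,4k]$. If $a^*$ is the largest subset sum not exceeding $k$, then

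$$A\min_{z\in\mathcal T}\tau_z(w)=x\Big(A-a^*+\frac{a^*}{4k}\Big)-(A-k-1).$$

This is negative if $a^*=k$ and positive if $a^*\le k-1$. ∎

## 4. Dominating Cuts

Theorem 3 compares $\mathcal C$ with $\mathcal C_0$ only inside the box, whereas the rays of an LP cone may leave it. When only the bounds on $v$ are used, there is also a maximal set that contains all of $\mathcal C_0$.

Let $\mathcal U=\mathbb R^h_+$, so that (A) holds, and let $b:=\|\beta\|_1$. The parameters occurring in $\mathcal T$ form the interval $\Theta_*:=\{1\}\cup\{t:m(t)>b\}$. Put $y(t):=L(q(t))$, $H(t):=g(q(t))^{1/b}$ and

$$\Psi(y):=\sup_{t\in\Theta_*}H(t)\Big(1+\frac{y-y(t)}{btG}\Big),\qquad\mathcal D:=\{(u,v):F(u)\ge\Psi(L(v))\}.$$

Here $F(u):=u$ if $h=1$. If $h\ge2$, then $F:=f^{1/b}$ on $\mathbb R^h_+$ and $F:=-\infty$ elsewhere.

**Proposition 12.** *For $\mathcal U=\mathbb R^h_+$, every box $\mathcal V$ and every $\check v\in\mathcal V^+$, the set $\mathcal D$ is $\mathcal S$-free, is maximal in $\mathbb R^N$, and contains $\mathcal C_0$.*

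*Proof.* For $z=(p,q)\in\mathcal T$ with parameter $t$, let

$$\sigma_z(u,v):=\sum_i\beta_i\Big(\frac{u_i}{p_i}-1\Big)-\frac{L(v)-L(q)}{tG}.$$

For fixed $t$, the infimum of $\sum_i\beta_iu_i/p_i$ over these $p$ is $bF(u)/H(t)$. This follows from the weighted AM–GM inequality for $u\ge0$, and is immediate otherwise. Hence $\mathcal D=\{w:\sigma_z(w)\ge0\text{ for all }z\in\mathcal T\}$.

The first inequality of (4) gives $\mathcal C_0\subseteq\mathcal D$. The second gives $\sigma_z\le\tau_z$ on $\mathcal B$, so $\mathcal D\cap\mathcal B\subseteq\mathcal C$. By Lemma 7 and the limit argument in the proof of Theorem 3(a), $\mathcal D$ is $\mathcal S$-free.

If $\Theta_*=\{1\}$, then $\Psi$ is affine. Otherwise $y'(t)=Gm(t)$ and $H'(t)=H(t)m(t)/(bt)$ away from the breakpoints, so $dH/dy=H(t)/(btG)$. This slope is continuous. It is increasing on $\Theta_*$, because

$$\frac{d\log(H/t)}{d\log t}=\frac{m(t)}b-1>0.$$

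Thus $H$ is a convex $C^1$ function of $y$ on $y(\Theta_*)$, and $\Psi$ is the supremum of its tangent lines. In both cases $\Psi$ is differentiable at $y(t)$ and $\Psi(y(t))=H(t)$ for all $t\in\Theta_*$.

Each $z\in\mathcal T$ is therefore a smooth boundary point of $\mathcal D$, and $\sigma_z\ge0$ is the only supporting half-space there. Let $\mathcal K\supseteq\mathcal D$ be $\mathcal S$-free. Since $z\in\mathcal S$, some half-space supports $\mathcal K$ at $z$. It also supports $\mathcal D$, so it is $\sigma_z\ge0$. Hence $\mathcal K\subseteq\mathcal D$. ∎

The proof also shows how to evaluate $\Psi$: invert the piecewise linear function $y(t)$, and clip the result to $\Theta_*$. The set $\mathcal D$ remains free when bounds on $u$ are added, although it need not remain maximal. For every LP cone with apex in $\operatorname{int}\mathcal C_0$, each step length of $\mathcal D$ is at least the corresponding one of $\mathcal C_0$.

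**Example 13.** Fix $a>0$ and consider $u\le v_1^av_2$ on $\mathbb R_+\times[0,1]^2$. Take $\tilde z=(\tfrac12+\delta,1,\tfrac12)$ with $\delta>0$, the ray $r=(1,0,1)$, and $\check v=(1,\tfrac12)$. Then $\Theta_*=(0,1]$, and both $\mathcal C$ and $\mathcal D$ are described by

$$u\ge\tfrac12t^a(av_1+2v_2)-\tfrac a2t^{1+a},\qquad 0<t\le1.$$

For $v_1=1$ and $v_2\ge\frac12$, the right side is largest at $t=1$, where it equals $v_2$. So the step length along $r$ is infinite.

Now form $\mathcal C_0$ with an arbitrary linearization point, and let $c:=\check v_2/\check v_1$. For $v_1=1$ and $v_2>0$, its inequality is

$$u\ge v_2\,\omega(v_2/c),\qquad\omega(x):=\frac1x\Big(\frac{a+x}{1+a}\Big)^{1+a}.$$

The function $\omega$ has its unique minimum $\omega(1)=1$, and tends to infinity at $0$ and at $\infty$. If $\tilde z$ and $\tilde z+\eta r$ lie in $\mathcal C_0$ with $\eta\ge0$, then $\omega\le1+2\delta$ at both $1/(2c)$ and $(1+2\eta)/(2c)$. As $\delta\to0$, both arguments tend to $1$. Hence the step length of $\mathcal C_0$ tends to zero, uniformly over all linearization points for which $\tilde z\in\mathcal C_0$.
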